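# Approximating the Critical Rate of Undetected Sensor Attacks on a Finite Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a defender (P1) who must steer a finite Markov decision process to a goal with probability one. A perfectly informed attacker (P2) jams or falsifies sensor readings, possibly unnoticed, and spends at most $\kappa+\rho t$ in any $t$ consecutive steps. The critical rate is the supremum of the rates $\rho$ at which P1, knowing the budget, wins for every burst $\kappa$. We show that it can be approximated to any precision in triply exponential time, although comparing it with $1/2$ is undecidable. The proof rests on a theorem that stretches strategies in time with small relative error. The same theorem shows that the values of finite non-stochastic mean-payoff games with imperfect information, under deterministic strategies, can be approximated.

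## I. Introduction

This work addresses the following question: how much sensor attack can a stochastic system withstand and still complete its task with probability one?

Udupa et al. [1] synthesize control and active sensing strategies against an attacker who may jam at every step and whose attacks are visible. Their answer is yes or no. It does not measure how much attack a losing system tolerates, and it does not cover false readings.

As a motivating example, consider a UAV that must pass to the left or right of a hazard, using a sensor that can be spoofed. Against an unlimited attacker it has no safe choice. Against a limited one it can query the sensor until one explanation of the readings requires more lies than the attacker can afford. In a general plant, such explanations branch and merge as the state moves, and each has its own unobserved cost. As the allowed bursts grow, the defender's belief ranges over an unbounded set of cost vectors.

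**Our Approach and Contributions.** We limit the attacker by a burst $\kappa$ and a rate $\rho$, both known to the defender.

1. We prove a *dilation theorem* for finite games whose moves copy and increment registers. Every strategy can be stretched in time by any factor, with an error that is controlled uniformly in the factor (Theorem 1).
2. We deduce that one computable burst $K$ suffices. Winning at burst $K$ and rate $\rho+\varepsilon$ implies winning at every burst and rate $\rho$ (Theorem 2). Hence the critical rate can be approximated.
3. For general attack prices, exact comparison of the critical rate is undecidable (Theorem 3).
4. In finite non-stochastic mean-payoff games with imperfect information and deterministic strategies, the liminf and limsup values can be approximated (Theorem 4).

**Related Work.** For a fixed budget, belief constructions solve the problem [1], [4], [5]. Our budget has the form used by De Persis and Tesi [2] for denial of service in linear systems. The tolerable fraction of lies is a classical quantity in coding with feedback [6]. Resilience to disturbances under full observation is studied in [7], [8].

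Degorre et al. [3] proved that threshold problems for mean-payoff games with imperfect information are undecidable, and Hunter et al. [9] identified decidable subclasses. The closest positive result is the approximate comparison of distance automata by Colcombet and Daviaud [10], used in [11] to approximate tropical joint spectral radii. It concerns words, that is, a controller without observations. We know of no earlier approximation algorithm for the general case with feedback.

Our proof borrows two tools: Colcombet's forward Ramseyan splits [12], and the aiming argument of Blackwell [13] and Krasovskii and Subbotin [14].

## II. Preliminaries and Problem Formulation

**Definition 1 (Reachability game with priced sensor attacks).** A game is a tuple $G=\langle S,A,P,s_0,O,c,F\rangle$, where:

- $\langle S,A,P,s_0\rangle$ is a finite Markov decision process. An action combines a control input and a sensor query. We write $\mathsf{Post}(s,a)$ for the support of $P(s,a,\cdot)$.
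- $O$ is a finite set of observations.
- $c(s,a,o)\in([0,1]\cap\mathbb Q)\cup\{\infty\}$ is the price of showing $o$ to P1 when action $a$ has led to state $s$. For every $s$ and $a$, some observation has price $0$.
- $F\subseteq S\setminus\{s_0\}$ is a set of absorbing goal states.

For jamming as in [1], an observation lists the blocked sensors and the remaining readings, and not attacking is free. For spoofing, it lists only the readings, and its price may be the fraction of them that are false in $s$. In that case P1 does not see the price.

**Game Play.** At step $t\ge1$, P1 selects $a_t$ and the plant draws $s_t$ from $P(s_{t-1},a_t,\cdot)$. Then P2 selects $o_t$ and pays $c_t=c(s_t,a_t,o_t)$.

**Information structure.** P2 sees the entire past, including $a_t$ and $s_t$. P1 sees only her own actions and the observations. Both players may randomize.

**Attack budget.** A strategy of P2 is $(\kappa,\rho)$-*admissible* if all its plays satisfy
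$$c_{i+1}+\dots+c_j\le\kappa+\rho(j-i)\qquad\text{for all }0\le i<j.\tag{1}$$
We write $\mathsf{Win}(\kappa,\rho)$ if P1 has a strategy that reaches $F$ with probability one against every admissible strategy. This property is preserved when $\kappa$ or $\rho$ decreases. At $\rho=1$ the budget imposes no restriction on attacks of finite price.

The *critical rate* is
$$\rho^*=\sup\{\rho\in[0,1]:\mathsf{Win}(\kappa,\rho)\text{ for all }\kappa\ge0\},\qquad\sup\emptyset=0.$$

**Problem 1.** Given $G$ and a rational $\varepsilon>0$, compute $\rho^*$ to within $\varepsilon$.

## III. Synthesizing Strategies up to the Critical Rate

### A. A fixed budget

Fix rational $\kappa$ and $\rho$. Define P2's *level* by $e_0=\kappa$ and $e_t=\min(\kappa,e_{t-1}+\rho-c_t)$. Condition (1) says exactly that all levels are nonnegative. An observation is *affordable* if it keeps the level nonnegative. Levels lie in a finite set $E$, the multiples of $1/D_0$ in $[0,\kappa]$, where $D_0$ is a common denominator of $\kappa$, $\rho$ and the finite prices.

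A *token* is a pair $(s,e)\in(S\setminus F)\times E$. A *belief* is a set of tokens closed under lowering levels. The update $\mathsf{Upd}(B,a,o)$ is the smallest belief containing all tokens reachable from $B$ by action $a$ and the affordable observation $o$.

Given a family $Y$ of beliefs, action $a$ is *allowed* at $B$ if $\mathsf{Upd}(B,a,o)\in Y$ for all $o$. The *tracking game* is played on pairs $((s,e),B)$ with $(s,e)\in B\in Y$. P1 chooses an allowed action $a$ and a state $s'\in\mathsf{Post}(s,a)$. She wins if $s'\in F$. Otherwise P2 chooses an affordable observation, and the token and belief are updated.

Call $Y$ *progressive* if each of its beliefs has an allowed action and P1 wins the tracking game from every pair. The *rank* of a pair is the number of steps she needs. The next lemma is the standard belief argument [1], [4], [5].

**Lemma 1.** $\mathsf{Win}(\kappa,\rho)$ holds if and only if the belief generated by $(s_0,\kappa)$ belongs to a progressive family. This can be decided in time polynomial in $|G|$ and $(|E|+1)^{|S|}$.

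*Proof.* Given a progressive family, let P1 choose uniformly among allowed actions. Until $F$ is reached, the true token stays in her belief. From any pair, her choices and the plant's follow a winning tracking strategy with probability bounded away from zero. Thus $F$ is reached almost surely.

Conversely, let $Y$ consist of the beliefs $B$ for which a single strategy $\pi$ wins almost surely from every token of $B$. Suppose $\pi$ plays $a$ with positive probability. Every successor token under $(a,o)$ then occurs with positive probability against some admissible attack, so the continuation of $\pi$ wins from $\mathsf{Upd}(B,a,o)$. Hence $\pi$ uses only allowed actions. If P2 won the tracking game from some pair, he could use that strategy against $\pi$ and avoid $F$ forever. So $Y$ is progressive.

The largest progressive family is obtained by repeatedly deleting beliefs that violate the definition. There are $(|E|+1)^{|S|}$ beliefs. ∎

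### B. Stretching a strategy in time

To compare different bursts, we store the costs of competing explanations in registers.

**Definition 2 (Register arena).** A register arena consists of:

- a finite directed multigraph with a set $Q$ of positions;
- at each position, a nonempty family of *moves*, each a nonempty set of outgoing edges;
- a set $I$ of $n$ registers, including a *clock* $0$;
- for each edge $x$, a map $f_x:I\to I$ and a vector $W(x)\in[-1,1]^I$, with $f_x(0)=0$ and $W(x)(0)=1$.

At each step the player chooses a move and the opponent chooses an edge $x$ in it. Register $i$ receives the old content of register $f_x(i)$, plus $W(x)(i)$.

For paths, put $f_{ux}=f_u\circ f_x$ and
$$W(ux)=W(u)\circ f_x+W(x).\tag{2}$$
The empty path has the identity map and the zero vector. In the maximum norm, $\|W(u)\|=W(u)(0)=|u|$.

The *type* $\tau(u)$ is the triple of the first position, the last position and $f_u$. All such triples, with a zero for undefined products, form a semigroup $M$ of size at most $|Q|^2n^n+1$. Define
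$$\Delta_k(u,v)=\|W(u)-kW(v)\|\quad\text{if }\tau(u)=\tau(v),$$
and $\Delta_k(u,v)=\infty$ otherwise. By (2),
$$\Delta_k(ux,vy)\le\Delta_k(u,v)+\Delta_k(x,y).\tag{3}$$

We identify a deterministic strategy $\sigma$ from position $q$ with the set of finite paths consistent with it. Its continuation after $v\in\sigma$ is $\sigma/v=\{y:vy\in\sigma\}$.

**Theorem 1 (Dilation).** For every rational $\varepsilon\in(0,1)$ there is a number $C(\varepsilon)$, computable from $|Q|$, $n$ and $\varepsilon$, with the following property. For every strategy $\sigma$ and real $k\ge1$, there is a strategy $\sigma'$ from the same position such that every $u\in\sigma'$ has some $v\in\sigma$ with
$$\Delta_k(u,v)\le kC(\varepsilon)+\varepsilon|u|.$$

The proof is an induction on a decomposition of paths that can be found during play. Label the finite paths from $q$ by $\{1,\dots,H\}$. Consider successively longer prefixes $u_0,\dots,u_j$ of a path that all have the same label, with no larger label between them. Let $x_1,\dots,x_j$ be the segments separating them. The labeling is a *split* if in every such case
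$$\tau(x_i)\tau(x_l)=\tau(x_i)\qquad\text{for all }i,l.\tag{4}$$
Colcombet's theorem on forward Ramseyan splits of trees [12] states that a split with $H=|M|$ exists. A split restricts to a split on the continuations of any path.

An *$h$-piece* is a path whose nonempty proper prefixes all have labels at most $h$. We prove the following for $h=0,\dots,H$.

> $(D_h)$ There are computable constants $C_h(\varepsilon)\ge1$ such that, for every starting position and split, the conclusion of Theorem 1 holds for the $h$-pieces $u\in\sigma'$.

A $0$-piece has length at most one, so $(D_0)$ holds with $\sigma'=\sigma$ and $C_0=1$. Every path is an $H$-piece, so $(D_H)$ is the theorem.

Assume $(D_h)$. A *mark* is a nonempty prefix with label $h+1$. Marks cut an $(h+1)$-piece into $h$-pieces. Suppose we restart the strategy of $(D_h)$, with factor $r$ and precision $\eta$, at every mark, each time using the continuation of $\sigma$ after the path matched so far. By (3), a path $x$ made of at most $J$ such pieces is matched by some $y\in\sigma$ with
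$$\Delta_r(x,y)\le JrC_h(\eta)+\eta|x|.\tag{5}$$
We must remove the dependence on $J$.

Fix a rational $\delta\in(0,1/4]$. A mark of length $t$ is *calm* if its distance from the previous mark, or from the start if there is none, is at most $\delta t$. An $(h+1)$-piece is *open* if none of its proper prefixes is a calm mark. The next lemma removes the additive error on open paths, at the price of a smaller factor for short matches.

**Lemma 2.** Assume $(D_h)$. There is a computable $L$ such that, for every split, strategy $\sigma$ and $k\ge1$, some strategy $\sigma'$ has the following property. Every open $u\in\sigma'$ has some $v\in\sigma$ and $r\in[1,k]$ with
$$\Delta_r(u,v)\le\delta|u|,\qquad\text{and either }r=k\text{ or }|v|\le L.$$

*Proof.* Put $\eta=\delta/20$, $J=\lceil1/\delta\rceil+2$ and $\ell=\lceil JC_h(\eta)/\eta\rceil$.

Partition $[-1,1]^I$ into at most $(3/\eta)^n$ cells of diameter at most $\eta$. The *class* of a nonempty path $v$ is its type together with the cell of $W(v)/|v|$. Let $N$ be the number of classes. In each class that contains a path of $\sigma$ of length at least $\ell$, fix a shortest such path as its *representative*.

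The strategy follows $\sigma$ for $\ell$ steps, with $v=u$ and $r=1$. It then works in stages, each of which doubles the length of the play. At the start of a stage, with $t=|u|$, it holds a path $v\in\sigma$ and a factor $r\in[1,k]$ such that
$$|v|\ge\ell,\qquad\Delta_r(u,v)\le10\eta t.\tag{6}$$
The clock coordinate gives $7t/8\le r|v|\le2t$.

*During a stage.* Use (5) for $\sigma/v$ with factor $r$. In an open path, the interior marks of lengths between $t$ and $2t$ are more than $\delta t$ apart. So if $ux$ is open and $|x|\le t$, then $x$ has at most $J$ pieces. It is matched by some $y$ with
$$\Delta_r(x,y)\le\eta r\ell+\eta t\le3\eta t.$$
Hence $\Delta_r(ux,vy)\le13\eta t\le\delta|ux|$. The clock coordinate gives $r|vy|\le(2+13\eta)t$, so $r|vy|\le3t$ and $|vy|\le3|v|$.

*At the end of a stage.* Let $v'=vy$ be the current match, and apply one of two rules.

- (a) If $3^Nr\le k$, replace $v'$ by the representative $v''$ of its class, and replace $r$ by $r|v'|/|v''|$.
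- (b) Otherwise keep $v'$, and replace $r$ by $\min(k,(1+\eta)r)$.

Both rules preserve the type and change the scaled vector $rW(v')$ by at most $\eta r|v'|\le3\eta t$. The error is now at most $16\eta t\le10\eta(2t)$, as (6) requires.

*Bounds on $r$ and $|v|$.* The factor never decreases, so all uses of (a) precede all uses of (b). Before the first use of (b), the lengths of $v$ at the starts of stages are lengths of representatives. They begin at $\ell$, take at most $N$ values, and at most triple in each stage. They are therefore at most $3^{N-1}\ell$. Thus $|v'|\le3^N\ell$, and rule (a) keeps $r\le k$.

At the first use of (b) we have $r>k/3^N$. After at most $N'=\lceil2N/\eta\rceil$ uses, $r=k$. So every match with $r<k$ has length at most $L=3^{N+N'}\ell$. ∎

**Lemma 3.** $(D_h)$ implies $(D_{h+1})$.

*Proof.* Put $\delta=\varepsilon/26$, and take $\eta$ and $L$ from Lemma 2. Up to the first mark, use $(D_h)$ with factor $k$ and precision $\eta$. Replace $\sigma$ by its continuation after the resulting match.

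Cut the rest of the play into *groups*. A group starts at a mark and ends at its first calm mark, with lengths measured from the start of the group. Every group is played by Lemma 2.

*Step 1: groups are almost additive.* Let $\theta$ be the type of the segment between the first two marks, and let $f$ be its map. Call registers $i,j$ *linked* if $f(i)=f(j)$. By (4), every segment $z$ between consecutive marks satisfies $\theta\tau(z)=\theta$ and $f_z\circ f=f_z$. In particular, $f_z$ takes equal values on linked registers.

Call a nonempty path $y$ a *good loop* if $\theta\tau(y)=\theta$ and
$$|W(y)(i)-W(y)(j)|\le8\delta|y|\qquad\text{for all linked }i,j.$$
The last segment of a complete group $x$ has length at most $\delta|x|$. By (2), linked coordinates of $W(x)$ differ by at most $2\delta|x|$, so $x$ is a good loop. If $\Delta_r(x,y)\le\delta|x|$, then $|x|/2\le r|y|\le2|x|$, and linked coordinates of $rW(y)$ differ by at most $4\delta|x|$. So $y$ is a good loop too.

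The map of a good loop sends every register to a linked register. By (2), good loops $y_1,\dots,y_j$ therefore satisfy
$$\Big\|W(y_1\cdots y_j)-\sum_iW(y_i)\Big\|\le8\delta\sum_i|y_i|.\tag{7}$$

*Step 2: the strategy.* Let $y_1$ be the match of the first group, with factor $r_1$. By (4), that group and $y_1$ both have type $\theta$. Set $v=y_1$ and $d=0\in\mathbb R^I$, and repeat the following.

1. While $\sigma/v$ contains a good loop $y$ with $|y|\le L$ and $\langle d,W(y)\rangle\ge0$, set $v\leftarrow vy$ and $d\leftarrow d-kW(y)$.
2. Play the next group by Lemma 2 for $\sigma/v$. When it ends, let $y$ be its match and $r$ the factor. If $r=k$, set $v\leftarrow vy$. Otherwise keep $v$ and set $d\leftarrow d+rW(y)$.

In the last case, $y$ is a good loop in $\sigma/v$ of length at most $L$. Since item 1 has stopped, $\langle d,W(y)\rangle<0$.

*Step 3: the vector $d$ stays small.* Every change adds to $d$ a vector $b$ with
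$$\langle d,b\rangle\le0,\qquad\|b\|_2^2\le nkL\,|b(0)|.$$
Let $t$ be the total length of the complete groups. The positive increments of $d(0)$ sum to at most $2t$. The negative increments therefore sum, in absolute value, to at most $2t+\|d\|_2$. Hence
$$\|d\|_2^2\le nkL\,(4t+\|d\|_2).$$
Treating the cases $\|d\|_2\le\delta t$ and $\|d\|_2>\delta t$ separately gives
$$\|d\|_2\le\delta t+kD,\qquad D=nL(4/\delta+1).\tag{8}$$
Each iteration of item 1 lowers $d(0)$ by at least one and leaves $t$ unchanged. So (8) also shows that item 1 terminates.

*Step 4: the total error.* Take the sum of $W$ over the complete groups, and subtract $k$ times the sum of $W$ over the loops of $v$. The result is $d+(r_1-k)W(y_1)$, up to an error of norm at most $\delta t$. Its norm is thus at most $2\delta t+k(D+L)$. Its clock coordinate gives $k|v|\le2t+k(D+L)$.

Both $v$ and the concatenation $u'$ of the complete groups have type $\theta$. Applying (7) to each yields
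$$\Delta_k(u',v)\le2\delta t+k(D+L)+8\delta(t+k|v|)\le26\delta t+3k(D+L).$$
A final unfinished group $x$ has a match $y\in\sigma/v$ with $\Delta_k(x,y)\le\delta|x|+kL$. If no group is complete, take $u'$ and $v$ empty. Adding the initial piece and using (3) proves $(D_{h+1})$ with
$$C_{h+1}(\varepsilon)=C_h(\eta)+3D+4L.\qquad∎$$

This completes the proof of Theorem 1.

### C. One burst suffices

P1 now simulates a game with a fixed burst and stretches its winning strategy until the real burst is negligible.

**Theorem 2.** For every rational $\varepsilon\in(0,1]$ there is an integer $K$, computable from $|S|$ and $\varepsilon$, with the following property. If $\rho\in[0,1-\varepsilon]$ is rational and $\mathsf{Win}(K,\rho+\varepsilon)$ holds, then $\mathsf{Win}(\kappa,\rho)$ holds for every $\kappa$. For each $\kappa$, a randomized finite-memory strategy suffices.

*Proof.* *The arena.* Positions are pairs $(p,X)$. Here $X\subseteq S\setminus F$, and $p$ is either a *tracked* state outside $F$ or the symbol $\dagger$. The registers are the states of $S$, a register $*$, and the clock.

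A move specifies an action $a$ and, if $p\ne\dagger$, a state $p'\in\mathsf{Post}(p,a)$. An edge of this move further specifies an observation $o$, a set $X'\subseteq S\setminus F$, and a map $g:X'\to X$ such that
$$s\in\mathsf{Post}(g(s),a)\quad\text{and}\quad c(s,a,o)<\infty\qquad\text{for all }s\in X'.$$
Each register $s\in X'$ copies register $g(s)$ and adds $c(s,a,o)$. If $p\ne\dagger$, $p'\notin F$ and $c(p',a,o)<\infty$, then the edge leads to $(p',X')$ and adds $c(p',a,o)$ to register $*$. Otherwise it leads to $(\dagger,X')$. The remaining registers, apart from the clock, are unchanged.

Thus, for $s$ in the final set of a path $u$, the number $W(u)(s)$ is the price of a plant path from the initial set to $s$, under the actions and observations of $u$.

Take $C=C(\varepsilon/8)$ from Theorem 1, and put $m=\lceil8C/\varepsilon\rceil$ and $K=4m$. Call the game with budget $(K,\rho+\varepsilon)$ *virtual*. Let $Y$ be a progressive family for it, given by Lemma 1. Given $\kappa$, choose an integer $k\ge1$ with $T=km\ge2\kappa/\varepsilon$.

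*The strategy.* P1 plays in blocks of $T$ steps. Between blocks she maintains:

- a set $X$ that contains the true state, unless $F$ has been reached;
- a virtual belief $B\in Y$ that contains $(s,2m)$ for every $s\in X$;
- a tracked token $(p,e)\in B$ with $e\ge2m$, or else $\dagger$.

Initially $X=\{s_0\}$, the belief $B$ is generated by $(s_0,K)$, and she holds $\dagger$. If she holds $\dagger$ at the start of a block and $X\ne\emptyset$, she begins an *attempt*: she picks $p\in X$ uniformly and tracks $(p,2m)$.

Define a strategy $\sigma$ from $(p,X)$ that updates the virtual belief and the tracked level along the path. While the tracked state is not $\dagger$ and all observations have been affordable for it, $\sigma$ plays optimally in the tracking game. Otherwise it plays any allowed action.

In the real block, P1 follows the strategy $\sigma'$ given by Theorem 1 for $\sigma$ and $k$. She completes each real observation to an edge by taking $X'$ maximal and letting $g$ choose cheapest predecessors. At the end of the block she has a path $u$ of length $T$ and a match $v\in\sigma$ with
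$$\Delta_k(u,v)\le kC+\varepsilon T/8\le\varepsilon T/4.$$
In particular, $1\le|v|\le2m$. She updates $B$ and the tracked token along $v$. The new $X$ consists of the states $s$ in the final set of $u$ with $W(u)(s)\le\kappa+\rho T$. The attempt ends, and she holds $\dagger$, if the tracked state has become $\dagger$ or if $W(u)(*)>\kappa+\rho T$.

*The invariants are preserved.* The true path costs at most $\kappa+\rho T$ in the block, so its endpoint is kept unless it lies in $F$. The belief stays in $Y$ because $\sigma$ uses allowed actions.

Let $i$ be a retained state register, or let $i=*$ if the attempt continues. Then
$$kW(v)(i)\le\kappa+\rho T+\frac{\varepsilon T}4\le\Big(\rho+\frac{3\varepsilon}4\Big)T\le(\rho+\varepsilon)\,k|v|.$$
So the virtual plant path of register $i$ costs no more than P2 earns along $v$. It starts at a level $e\ge2m$ and has at most $2m$ steps, so it is affordable throughout.

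If the cap $K$ never binds on this path, its final level is at least $e$. Otherwise the final level is at least $K-2m$. In both cases it is at least $2m$, as required.

*P1 wins.* In every block that an attempt survives, the rank of the tracked pair decreases. So an attempt lasts at most $R$ blocks, where $R$ is the largest rank.

Suppose an attempt starts before $F$ is reached, and let $p_{\min}$ be the least positive transition probability. With conditional probability at least $p_{\min}^{RT}/|S|$, P1 picks the true state and the plant takes every tracked transition. On that event the tracked prices are the true ones, so they are finite and within budget. The attempt can then end only by entering $F$. Attempts are repeated until $F$ is reached, so this happens with probability one.

The maintained data and the current block range over finite sets, so the strategy has finite memory. ∎

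**Algorithm 1 (Critical rate).** *Input:* a game $G$ and a precision $\varepsilon=1/N$, where $N$ is a positive integer.

1. Compute $K$ from Theorem 2.
2. Use Lemma 1 to find the largest $j\in\{1,\dots,N\}$ with $\mathsf{Win}(K,j/N)$. Put $j=0$ if there is none.
3. Return $j/N$.

**Corollary 1.** Algorithm 1 solves Problem 1.

*Proof.* If $j\ge1$, Theorem 2 gives $\rho^*\ge(j-1)/N$. If $j<N$, then $\mathsf{Win}(K,(j+1)/N)$ fails, so $\rho^*\le(j+1)/N$. In the remaining cases these bounds hold because $0\le\rho^*\le1$. ∎

**Complexity analysis.** Lemmas 2 and 3 give
$$\log C_{h+1}(\varepsilon)\le\log C_h(\varepsilon/520)+|M|\,(O(1)/\varepsilon)^{n+1}.$$
Hence $\log C(\varepsilon)\le2^{O(n|M|)}\varepsilon^{-(n+1)}$. In Theorem 2, $n=|S|+2$ and $|M|=2^{O(|S|\log|S|)}$. By Lemma 1, Algorithm 1 runs in time at most triply exponential in $|G|+\log(1/\varepsilon)$.

### D. Exact comparison is undecidable

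We use Krob's theorem [15] (see also [16]): given a nondeterministic finite automaton with integer transition weights, it is undecidable whether every word has an accepting run of weight at most $0$.

**Theorem 3.** Given a game as in Definition 1, it is undecidable whether $\rho^*\ge1/2$.

*Proof.* Take such an automaton. We may assume that every word has an accepting run, since this can be checked. Keep only the lightest of any parallel transitions with the same letter, and scale the weights into $[-1/2,1/2]$.

Add an initial, non-final state $p_0$ with a loop of weight $0$ on each letter. Then add a letter $\#$ with transitions of weight $0$ from every final state to every initial state. Let $Z$ be the set of states and $Z_0$ the set of initial states. Write $X\alpha$ for the set of successors of $X$ under letter $\alpha$. Every set reachable from $Z_0$ contains $p_0$.

*The game.* The plant has an initial state, an absorbing goal, an absorbing trap, a *decoy* $z$, and states $(X,p,\alpha,w)$. In the latter, $p\in X\subseteq Z$, $\alpha$ is the next letter, and $w$ is the last weight. Under any action, the initial state moves uniformly to $z$ or to a state $(Z_0,p,\alpha,0)$.

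There are three kinds of actions.

- A map $g:Z\to Z$ leaves $z$ unchanged. It is *legal* for $(X,\alpha)$ if, for every $p'\in X\alpha$, the state $g(p')$ lies in $X$ and has an $\alpha$-transition to $p'$. An illegal map sends $(X,p,\alpha,w)$ to the trap. A legal map sends it uniformly to a state $(X\alpha,p',\alpha',w')$ with $g(p')=p$, where $\alpha'$ is any letter and $w'$ is the weight of that transition. If there is no such $p'$, it leads to the goal.
- The action $\mathsf{stop}$ sends the states with $p=p_0$ to the trap. It sends $z$ and all other states $(X,p,\alpha,w)$ to the goal.
- The action $\mathsf{name}_s$ sends $s$ to the goal and the other states to the trap. The initial and absorbing states are exempt.

In every state, showing its own name is free. In $z$, showing any letter is free. In $(X,p,\alpha,w)$, showing $\alpha$ costs $1/2-w$. All other prices are infinite.

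*Suppose every word has an accepting run of weight at most $0$.* Then every word over the extended alphabet has a run to $p_0$ of weight at most $0$.

If P1 sees a name $s$, she plays $\mathsf{name}_s$ and wins. While she sees only letters, she knows $X$ and $\alpha$, and plays a legal map that selects predecessors on lightest runs. If the true state after $t$ steps has $p=p_0$, then P2 has paid at least $t/2$. For $\rho<1/2$, this is impossible once $t/2>\kappa+\rho t$. At that time she plays $\mathsf{stop}$ and wins. Hence $\rho^*\ge1/2$.

*Suppose all accepting runs on some word $\xi$ have positive weight.* Then there are $\gamma\in(0,1/2]$ and $\kappa_0$ such that every segment of length $t$ of a run on a prefix of $(\xi\#)^\omega$ has weight at least $\gamma t-\kappa_0$. Let P2 show the letters of $(\xi\#)^\omega$ as long as their price is finite, and names afterwards. This strategy is $(\kappa_0+1,\,1/2-\gamma)$-admissible.

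To win from $z$, P1 must, with positive probability, eventually answer these letters with an action other than a legal map. Fix a history of positive probability leading to her first such action. Given this history, the true state may be $z$. It may also be a state with $p=p_0$, as one sees by following her maps backward from $p_0$. Her action sends at least one of these two states to the trap. So she does not win almost surely, and $\rho^*\le1/2-\gamma$. ∎

### E. Mean-payoff games with imperfect information

Such a game [3] has a finite state set $Z$ partitioned into observations, an initial state, and finitely many actions. Transitions carry rational weights, and every state has a transition for every action. P1 chooses actions by a deterministic observation-based strategy, and P2 chooses successors. The *liminf value* is the supremum, over P1's strategies, of the infimum over consistent plays of the limit inferior of the average weight. The *limsup value* is defined likewise.

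**Theorem 4.** Both values can be approximated to any precision. For the liminf value, P1 has $\varepsilon$-optimal finite-memory strategies for every $\varepsilon>0$.

*Proof.* Scale the weights into $[-1/2,1/2]$ and subtract a rational threshold from that interval. For rational $\varepsilon\in(0,1/2]$, it suffices to certify either that the value is at least $-\varepsilon$ or that it is at most $\varepsilon$.

Form an arena whose positions are relations $R\subseteq Z\times Z$, with a clock and one register for each pair of states. An edge specifies an action $a$ and an observation $o$. It leads to the relation of all pairs $(p,p'')$ such that $p''\in o$ is an $a$-successor of some $p'$ with $(p,p')\in R$. For each new pair, the edge also selects such a transition, copies register $(p,p')$, and adds the weight.

Starting from the identity relation, each register in the current relation holds the weight of some path between its two states. With *greedy* selections it holds the least such weight. For P1, a move consists of all edges with a given action. For P2, a move consists of one edge for each action. Theorem 1 applies to both.

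Put $m=\lceil2C(\varepsilon/2)/\varepsilon\rceil$, $k_j=2^{j^2}$ and $T_j=k_jm$. Given a *virtual* strategy of either player, build a *real* strategy block by block, restarting the arena at the identity relation each time. In block $j$, stretch the current continuation of the virtual strategy by $k_j$ and play $T_j$ steps. The real block $u_j$ has a virtual match $v_j$ with
$$\Delta_{k_j}(u_j,v_j)\le\varepsilon T_j,\qquad1\le|v_j|\le2m.$$
The two blocks end in the same relation, so real and virtual plays can pass through the same states at block boundaries. Also $(T_1+\dots+T_{j-1})/T_j\to0$.

Consider two conditions on an infinite sequence of actions and observations:

- $\Omega^+$: every consistent play has intervals of weight greater than $4m$ that start arbitrarily late.
- $\Omega^-$: no consistent play has intervals of weight less than $-4m$ that start arbitrarily late.

A bounded counter detects such intervals, so both conditions are $\omega$-regular. Let P1 choose the actions and P2 the observations. By the Büchi–Landweber theorem [17], each of the two games is determined, its winner is computable, and finite memory suffices.

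*Limsup.* If P1 loses $\Omega^+$, each of her strategies has a play with partial sums bounded above. The value is then at most $0$.

Otherwise, stretch her winning strategy, making greedy selections in the real blocks. Suppose a real play has weight less than $-\varepsilon T_j$ in every late block $j$. The virtual registers for the same boundary states are then negative. Their paths form a virtual play with no late interval of weight greater than $4m$, a contradiction. So the value is at least $-\varepsilon$.

*Liminf.* If P1 wins $\Omega^-$, she guarantees at least $0$ with finite memory.

Otherwise, stretch P2's winning strategy, with greedy selections in the virtual blocks. Against any strategy of P1, some virtual play violates $\Omega^-$, so infinitely many of its blocks have negative weight. The real registers for the same boundary states give a real play of weight less than $\varepsilon T_j$ in those blocks. So the value is at most $\varepsilon$.

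Finally, if the threshold lies more than $\varepsilon$ below the liminf value, the second case is impossible. P1 then guarantees the threshold with finite memory. ∎

## IV. An Illustrative Example

Return to the UAV. The hazard is placed on the left or right at random and stays there. P1 may wait and read the sensor, or commit to a side. A wrong choice is fatal. Jamming a reading is visible and costs $c_J>0$. Reversing a reading is invisible and costs $c_S>0$.

| Case | Critical rate |
|---|---|
| 1. Jamming only | $c_J$ |
| 2. Spoofing only | $c_S/2$ |
| 3. Both attacks | $\min(c_J,c_S/2)$ |

Let $\mu$ be the entry in the table. Each observation adds at least $2\mu$ to the combined price of the two explanations. If $\rho<\mu$, then after more than $\kappa/(\mu-\rho)$ steps one explanation violates (1), and P1 can commit safely.

If $\rho\ge\mu$ and $\kappa\ge1$, P2 either jams forever or shows left and right alternately. Both explanations remain admissible, so P1 cannot win almost surely.

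In all three cases P2 can conceal the hazard for the first $\lfloor\kappa\rfloor$ steps. Hence no single controller works for all bursts, and the waiting time must grow with $\kappa$. Theorem 2 performs this stretching for an arbitrary finite plant.

## V. Conclusion and Future Work

For finite Markov decision processes with a known burst-and-rate attack budget, we showed that the critical rate for almost-sure reachability can be approximated even when attacks go undetected. Exact comparison is undecidable. The dilation theorem behind this result also approximates mean-payoff games with imperfect information under deterministic strategies.

Three questions remain:

1. The triply exponential bound is impractical, and we have no matching lower bound.
2. We do not know whether $\rho^*>0$ is decidable.
3. Algorithm 1 can compare candidate sensor placements to any precision, but finding a good placement efficiently will need further structure.
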